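# A First-Moment Proof that Iterative Data Curation Removes All Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data sets are often corrected in batches, of which only a small sample can be checked by hand. Yrjänäinen, Jonasson and Magnusson (2025) state that, under an explicit condition, accepting a batch when at least $m$ of $n$ sampled edits are correct removes all errors with probability one. Their proof uses posterior distributions and the extinction theorem for branching processes in random environments. We give a short, self-contained proof based on linearity of expectation, a geometric series and Markov's inequality. The original derivation of the condition loses a factor of two. We nevertheless prove the theorem with its printed constant whenever $n/2<m<n$. For $m=n$, we show that the printed statement is false and prove it with the factor restored.

## 1 Introduction

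Errors are common even in widely used data sets (Northcutt et al., 2021), and automatic corrections can create new ones. One response is to revise the data in short cycles (Voormann and Gut, 2008) and to check a sample of each revision. Yrjänäinen, Jonasson and Magnusson (2025), henceforth YJM, model this procedure. Their main result, Theorem 3.1, says that the errors die out if

$$a>\frac{C}{2+C}. \tag{1}$$

Here $a$ is a lower bound on the density of the proposals' error rate on $[0,1/2)$, and $C=C(n,m)$ is an explicit constant.

The only earlier proof we know of is that of YJM. It represents the errors as a branching process in a random environment and invokes the extinction theorem of Smith and Wilkinson (1969). The logarithmic criterion in that theorem is reduced, by Jensen's inequality and a stochastic ordering of posteriors, to a bound on the posterior mean error rate given exactly $m$ correct edits. The last step contains a slip. In their Appendix B.1, the quantity $a-C(1-a/2)$ is treated as a positive multiple of $a(2+C)-C$, whereas it equals $\tfrac12[a(2+C)-2C]$. Their argument therefore supports only

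$$a>\frac{2C}{2+C}. \tag{2}$$

We instead bound the expected number of errors directly, without conditioning on the sample. Iterating such a bound and applying Markov's inequality is the standard multiplicative drift argument (Doerr et al., 2012; Doerr and Goldberg, 2013). Bounding a binomial tail by a geometric series is also classical (Bahadur, 1960; Feller, 1968, Section VI.3). From YJM we keep the split of the error rate at $1/2$, one beta integral, and the maximisation that defines $C$. These steps are all carried out below.

### 1.1 Our Contributions

1. **A simpler proof:** Two short steps prove convergence, with an explicit exponential bound, under a condition that is implied by (2) and is strictly weaker for $m<n$. They use no branching process, extinction theorem, posterior, ordering of posteriors or Jensen's inequality.

2. **The printed constant:** One further estimate gives the theorem under (1) for all $n/2<m<n$, which the original argument does not reach.

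3. **A necessary correction:** For every $m=n$, condition (1) is insufficient and (2) is nearly sharp.

## 2 Iterative Curation of Data

The procedure of YJM starts from a fixed data set $S_0$. The part of it that enters the theorem is the following cycle.

**Step 1: Propose.** A revision of the current data $S_t$ is proposed. It consists of a set $\Delta_t$ of unit edits.

**Step 2: Inspect.** An oracle gives its verdict on a sample of $n$ edits. Let $M$ be the number it finds correct.

**Step 3: Accept or reject.** If $M\ge m$, all edits in $\Delta_t$ are applied to give $S_{t+1}$. Otherwise $S_{t+1}=S_t$.

## 3 Theoretical Guarantees

We use the assumptions of YJM, in the following form.

- **(a)** The number of errors is an integer-valued distance to the true data, $E_t=d(S_t,S^\star)$.
- **(b)** A *correct* edit changes this distance by $-1$, and an *incorrect* edit changes it by $0$ or $1$. The changes made by the edits of a revision add up.
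- **(c)** The oracle tells whether an inspected edit is correct.
- **(d)** In each cycle, parameters $\lambda_t,r_t\in[0,1]$ are drawn from fixed laws, independently of each other and of the past. Given these and the past, $|\Delta_t|\sim\mathrm{Bin}(E_t,\lambda_t)$.
- **(e)** Given also $|\Delta_t|$, the number of correct edits is $\mathrm{Bin}(|\Delta_t|,1-r_t)$. Listed in random order, the edits are thus correct independently with probability $1-r_t$. The law of $r_t$ has density at least $a>0$ on $[0,1/2)$.

Two further conditions are implicit in YJM. The first is $\bar\lambda=\mathbb E[\lambda_t]>0$, without which no edit is ever proposed. The second is $m>n/2$, since their derivation treats $2m-n$ as a positive divisor. Appendix A.2 shows that it cannot be dropped.

As in YJM, $M$ is $\mathrm{Bin}(n,1-r_t)$ in every cycle. Precisely, the verdicts are those of some distinct edits of $\Delta_t$, chosen without regard to correctness, filled up to $n$ by independent verdicts of the same accuracy. This covers simple random sampling from $\Delta_t$. It also covers the branching model, in which $M$ is independent of the edits given $r_t$.

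**Theorem 3.1.** *Assume (a)–(e), $\bar\lambda>0$ and $n/2<m\le n$. Define*

$$C=\frac{2(n+1)(n+2)}{2m-n}\binom nm\Big(r_{\max}-\frac12\Big)(1-r_{\max})^m\,r_{\max}^{\,n-m},$$

$$r_{\max}=\frac{3n-2m+2+\sqrt{(2m-n)^2+4(n+1)}}{4(n+1)}.$$

*Suppose that either*

$$\text{(i)}\quad a>\frac{2C}{2(n-m+1)+C},\qquad\text{or}\qquad\text{(ii)}\quad m<n\ \text{ and }\ a>\frac{C}{2+C}.$$

*Then there is $\gamma\in(0,1]$ such that $P(E_t>0)\le\mathbb E[E_t]\le E_0(1-\bar\lambda\gamma)^t$ for all $t$. In particular, $P(E_t=0)\to1$.*

*Proof.* Write $j=n-m$, $s=2m-n\ge1$ and $N=(n+1)(n+2)$. Let

$$b_k(r)=\binom nk(1-r)^kr^{n-k},\qquad A(r)=\sum_{k=m}^nb_k(r),\qquad\gamma=\mathbb E[(1-2r_t)A(r_t)].$$

Thus $A(r)$ is the probability of accepting a proposal with error rate $r$.

**Step 1: It suffices to show $\gamma>0$.** By (b),

$$E_{t+1}-E_t\le\sum_{u\in\Delta_t}\big(2\,\mathbb I(u\text{ incorrect})-1\big)\,\mathbb I(M\ge m). \tag{3}$$

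Condition on the past, $\lambda_t$, $|\Delta_t|$ and $r_t=r$. Given that $u$ is incorrect, acceptance has probability at most $A(r)$, because either $u$ is not inspected or one verdict is forced to be negative. Each term of (3) therefore has mean at most $(2r-1)A(r)$. By (d), the number of terms has mean $\bar\lambda E_t$ given the past and $r_t$. Hence

$$\mathbb E[E_{t+1}]\le(1-\bar\lambda\gamma)\,\mathbb E[E_t].$$

Iteration and Markov's inequality give the stated bound.

**Step 2: Condition (i) gives $\gamma>0$.** The beta integral $\int_0^1(1-r)^kr^l\,dr=k!\,l!/(k+l+1)!$ yields

$$\int_0^{1/2}(1-2r)A(r)\,dr\ \ge\ \int_0^1(1-2r)A(r)\,dr=\sum_{k=m}^n\frac{2k-n}{N}=\frac{m(j+1)}N.$$

Put $H=N\max_{r\ge1/2}(2r-1)A(r)$. The density of $r_t$ is at least $a$ below $1/2$, which leaves mass at most $1-a/2$ on $[1/2,1]$. So

$$N\gamma\ \ge\ a\,m(j+1)-(1-a/2)H. \tag{4}$$

We now compare $H$ with $C$. In the variable $x=2r-1\in(0,1)$, the function $(2r-1)b_m(r)$ is proportional to $x(1-x)^m(1+x)^j$. Its logarithmic derivative is $[1-sx-(n+1)x^2]/[x(1-x^2)]$, which changes sign once, from positive to negative, at $x=2r_{\max}-1$. The definition of $C$ therefore says that

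$$C=\frac Ns\max_{r\ge1/2}\,(2r-1)b_m(r). \tag{5}$$

For $r\ge1/2$ and $m\le k<n$, we have $b_{k+1}(r)=\frac{n-k}{k+1}\cdot\frac{1-r}{r}\,b_k(r)\le\frac jm\,b_k(r)$. Summing the geometric series gives $A(r)\le\frac ms\,b_m(r)$, and so

$$H\le mC. \tag{6}$$

By (4), $N\gamma\ge m\,[a(j+1)-(1-a/2)C]$. The right side is positive exactly when (i) holds.

**Step 3: Condition (ii) gives $\gamma>0$.** Here $(1-a)C<2a$, so $(1-a/2)H<a(2H/C+H/2)$. By (4), it is enough to check that

$$2H/C+H/2\le m(j+1). \tag{7}$$

For $x=2r-1\in[0,1]$ and $k\ge m$,

$$b_k(r)=b_k(\tfrac12)(1-x^2)^{n-k}(1-x)^{2k-n}\le b_k(\tfrac12)(1-x)^s.$$

The function $x(1-x)^s$ peaks at $x=1/(s+1)$, where $(1-x)^s=(1+1/s)^{-s}\le1/2$. Hence

$$H\le\frac{N\,A(1/2)}{2(s+1)}. \tag{8}$$

If $j\ge2$, insert $A(1/2)\le1/2$, $n+1\le2m$ and $n+2=2j+s+2\le2j(s+1)$ into (8) to get $H\le mj$. With (6), the left side of (7) is at most $2m+mj/2\le m(j+1)$.

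If $j=1$, then $n\ge3$, $s=n-2$ and $A(1/2)=(n+1)2^{-n}$. So (8) gives $H\le N2^{-n}\le8/n$, since $n(n+1)(n+2)2^{-n}$ equals $7.5$ at $n=3$ and does not increase afterwards. Also $A=b_m+b_n\le(1+1/n)b_m$ on $[1/2,1]$, so (5) gives $H/C\le(1+1/n)(n-2)=m-2/n$. The left side of (7) is thus at most $(2m-4/n)+4/n=2m$. ∎

**Remark 3.2.** Condition (2) implies (i), so Steps 1 and 2 alone replace the original proof. Step 3 serves only to reach the printed constant (1). Any $a>0$ satisfies (i) for a suitable sample, since (5) gives $C(n,n)\le N2^{-n}/n\to0$. As $E_t=0$ is absorbing, the data become error-free after finitely many cycles with probability one.

**Remark 3.3.** When $|\Delta_t|<n$, a curator need not fill up the sample. They may inspect every edit and accept if a strict majority is correct. This decision minimises the right side of (3), so the theorem remains valid.

The restriction $m<n$ in (ii) cannot be removed.

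**Theorem 3.4.** *Let $m=n\ge1$ and*

$$0<a<\frac{2C}{2+C+2^{-n}/n}.$$

*Then some process satisfying (a)–(e) and $\bar\lambda>0$ has $\lim_{t\to\infty}P(E_t=0)<1$. This range of $a$ includes values that satisfy (1).*

*Proof.* The last claim follows from $2^{-n}/n<2+C$. For $m=n$ we have $A(r)=b_n(r)=(1-r)^n$. Direct integration and (5) give

$$N\int_0^{1/2}(1-2r)A(r)\,dr=n+2^{-n-1},\qquad N(2r_{\max}-1)A(r_{\max})=nC.$$

Give $r_t$ density $a$ on $[0,1/2)$, and spread the remaining mass uniformly over a short interval around $r_{\max}$. As the interval shrinks,

$$N\gamma\to a(n+2^{-n-1})-(1-a/2)nC=\frac n2\Big[a\big(2+C+2^{-n}/n\big)-2C\Big]<0.$$

So $\gamma<0$ for some admissible law. By Lemma A.1 in the appendix, the errors can then survive forever with positive probability. ∎

## 4 Examples

For $(n,m)=(5,3)$, we have $r_{\max}=2/3$ and $C=560/243$. The threshold (2) supported by the original argument is about $1.071$. The thresholds (i) and (ii) are about $0.555$ and $0.535$. If $a=0.7$, Step 2 gives $\gamma>0.04$, so $P(E_t>0)\le E_0(1-0.04\bar\lambda)^t$. This holds even though the mean error rate of the proposals may exceed $0.7$.

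For $(n,m)=(1,1)$, we have $r_{\max}=C=3/4$, and (1) reads $a>3/11$. Let $r_t$ have density $0.3$ on $[0,1/2)$ and $1.7$ on $[1/2,1]$. Then (1) holds, but

$$\gamma=0.3\cdot\frac5{24}-1.7\cdot\frac1{24}=-\frac1{120}.$$

With Lemma A.1, this is an explicit counterexample to the printed statement.

## 5 Conclusion

Iterative curation converges because each cycle shrinks the expected number of errors by a fixed factor, and elementary bounds on the acceptance probability suffice to show this. Among majority thresholds, the constant printed by YJM is valid exactly when $m<n$. When every sampled edit must be correct, the theorem holds with that constant doubled.

## A Proofs and Details for the Counterexamples

Nothing in this appendix is used in the proof of Theorem 3.1.

### A.1 Survival of errors for Theorem 3.4

The following is a standard supermartingale argument for transience, in the manner of Foster (1953). It applies to every sampling mechanism allowed in Section 3.

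**Lemma A.1.** *Fix $1\le m\le n$ and a law of $r_t$ as in (e) for which $\gamma<0$. Then there is a process with this law, satisfying (a)–(e) with a constant $\lambda_t=\lambda>0$, such that $\sup_tP(E_t=0)<1$.*

*Proof.* Let the data be finite subsets of $\mathbb N$, with $S^\star=\emptyset$ and $d$ the size of the symmetric difference. A correct edit deletes an element, and an incorrect edit inserts a new one. Then (3) is an equality. Put $\delta=-\gamma\in(0,1]$ and choose $\lambda$ with $\lambda/(1-\lambda)=\delta/2$.

Condition on the past, with $E_t=v$. Write $D=|\Delta_t|\sim\mathrm{Bin}(v,\lambda)$ and $Y=E_{t+1}-v$, so that $|Y|\le D\le v$. Given $D$, the inspected positions and $r_t=r$, each uninspected edit contributes exactly $(2r-1)A(r)$ to the mean of (3). Each of the at most $n$ inspected edits contributes at least $-1\ge(2r-1)A(r)-2$. Hence

$$\mathbb E[Y]\ge\delta\lambda v-2n.$$

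Put $z=v+1$. Since $P(D=k)=\frac\delta2\cdot\frac{z-k}{k}\,P(D=k-1)$ for $1\le k\le v$,

$$\mathbb E\Big[\frac{Y^2}{z+Y}\Big]\le\mathbb E\Big[\frac{D^2}{z-D}\Big]=\frac\delta2\sum_{k=1}^vk\,P(D=k-1)\le\frac\delta2(\lambda v+1).$$

It follows that

$$z^2\,\mathbb E\Big[\frac1{z+Y}-\frac1z\Big]=\mathbb E\Big[\frac{Y^2}{z+Y}-Y\Big]\le-\frac{\delta\lambda v}2+2n+\frac12.$$

This is at most $0$ for $v\ge K:=(4n+1)/(\delta\lambda)$. Let $\tau$ be the first time that $E_t\le K$. Then $1/(1+E_{t\wedge\tau})$ is a supermartingale, and Markov's inequality gives

$$P(E_t=0)\le P(\tau\le t)\le\frac{1+K}{1+E_0}.$$

Taking $E_0>K$ completes the proof. ∎

### A.2 The condition $m>n/2$

The constant $C$ is undefined at $m=n/2$ and negative for $m<n/2$. In the latter range, (1) does not in general imply convergence.

Take $m=1$ and let $n\to\infty$. The derivation of (5) still applies, now with $s=2-n<0$. Evaluating at $r=1-1/n$ gives $C\le-N/(3n)\to-\infty$, so $C/(2+C)\to1$. Let $r_t$ have density $1.1$ on $[0,1/2)$ and $4.5$ on $[0.9,1]$. Then (1) holds with $a=1.1$ for large $n$. However, $A(r)=1-r^n\to1$ for $r<1$, so $\gamma\to\mathbb E[1-2r_t]=-0.13$. Lemma A.1 therefore gives a counterexample for every sufficiently large $n$.
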